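# A Tight Analysis of Greedy Arm Selection for the Pure Exploration of Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy version of the LinGapE algorithm for pure exploration in linear bandits. In each round, it pulls the arm that most reduces the variance of the most ambiguous gap. Xu, Honda, and Sugiyama (2018) left its sample complexity open, and Zaki, Mohan, and Gopalan (2019) conjectured that it is optimal. We prove a sample complexity bound for arbitrary arms in $\mathbb R^d$, which also covers transductive and top-$m$ identification. As the error probability tends to zero, the algorithm is within a factor $2\pi d$ of the optimum, however many arms there are. We construct instances on which the factor approaches $d-1$, which disproves the conjecture. We also show that the linear-programming version of LinGapE, for which a guarantee was known, can lose a factor proportional to the number of arms in dimension three.

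## 1 Introduction

In a stochastic bandit problem, a player learns about unknown rewards through noisy trials. Some applications ask for a large total reward. Others ask only for a reliable final decision from few trials, which is called pure exploration. When the expected rewards are linear in known feature vectors, one arm carries information about the others. The best way to compare two arms may then be to pull a third (Soare et al., 2014).

The LinGapE algorithm of Xu et al. (2018) is a standard baseline for this problem. It finds the pair of arms whose order is most in doubt and pulls an arm to resolve that pair. The arm is selected in one of two ways. The *greedy strategy* minimizes the variance of the estimated gap after one more pull. The *ratio strategy* solves a linear program and tracks the resulting proportions.

Xu et al. reported experiments for the greedy strategy, but stated that they could not prove a guarantee for it. They showed that the ratio strategy is within a factor $O(K)$ of the optimum, where $K$ is the number of arms. Zaki et al. (2019) derived the greedy strategy again under the name GLUCB. They analyzed two arms and one family with three arms, and conjectured optimality for every arm set. Degenne et al. (2020) asked whether LinGapE is asymptotically optimal. The analysis of Réda et al. (2021) leaves the greedy strategy out, and Shang et al. (2023) still describe it as lacking a guarantee.

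Our starting point is the analysis of CombGapE by Nakamura and Sugiyama (2023), which concerns combinatorial pure exploration with independent arms. They read the greedy choice as one inequality for every arm that was *not* pulled. Adding these inequalities shows that an arm cannot be selected once it is well measured. For correlated arms, we add the same inequalities with the weights of an optimal design, which the algorithm does not know. We then charge each pull to the $d$ eigenvalues of the covariance matrix instead of the $K$ arms.

Section 2 defines the problem, and Section 3 studies the greedy strategy for an arbitrary sequence of gaps. Section 4 gives the upper bounds, Section 5 gives the hard instances, and Section 6 concludes. The proofs are in the appendices.

**Related Works and the Position of this Work**

Table 1 lists the results on the two strategies. The *overhead*, defined in Section 2, is the ratio to the optimal sample complexity.

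*Table 1: Guarantees for gap-based arm selection.*

| Strategy | Arms | Result |
|---|---|---|
| Ratio (Xu et al., 2018) | arbitrary | overhead $O(K)$ |
| Greedy (Zaki et al., 2019) | two arms; one three-arm family | bounds for these cases |
| Greedy (Nakamura and Sugiyama, 2023) | standard basis | gap-dependent bound |
| Greedy (this work) | arbitrary | worst-case overhead $\Theta(d)$ |
| Ratio (this work) | arbitrary in $\mathbb R^3$ | worst-case overhead $\Theta(K)$ |

**Pure Exploration in Linear Bandits.** Tao et al. (2018) and Fiez et al. (2019) combine elimination with optimal designs. Degenne et al. (2020) and Jedra and Proutiere (2020) attain the asymptotic optimum by learning or tracking an optimal design. These analyses do not apply to a strategy that considers one gap and one pull at a time.

**Greedy Experimental Design.** Wynn (1970) proved the convergence of greedy determinant maximization, and Appendix D adapts that classical argument. Mussmann (2026) obtained a tight approximation ratio for greedy variance reduction with a *fixed* objective. Our objective changes in every round. An inequality like the case $z=y$ of Proposition 3.1(a) appears in the study of directed information gain by Kirschner et al. (2020). Traces of matrix functions are used as potentials by, for example, Batson et al. (2012) and Carpentier et al. (2020).

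**Contribution of this Work**

To our knowledge, we give the first sample complexity bound for the greedy strategy with general arms. We determine its worst-case overhead up to a universal constant, and we do the same for the ratio strategy. In particular, the question of Degenne et al. has a negative answer for both versions of LinGapE, even up to a constant factor.

## 2 Problem Formulation

The player knows a finite set of arms $\mathcal X$ that spans $\mathbb R^d$, with $\|x\|\le L$ for all $x\in\mathcal X$. The player also knows a set of actions $\mathcal Z=\{z^1,\dots,z^K\}\subset\mathbb R^d$. In round $t$, the player pulls $x(t)\in\mathcal X$ and observes $r(t)$, which equals $\mu^\top x(t)$ plus conditionally $R$-sub-Gaussian noise. The vector $\mu$ is unknown and satisfies $\|\mu\|\le S$.

Let $1\le m<K$, and let $J^*$ be the index set of the $m$ actions with the largest values of $\mu^\top z$. We assume that $J^*$ is unique. The player must stop at some round $\tau$ and output $J^*$ with probability at least $1-\delta$. By a *linear bandit* we mean the case $\mathcal Z=\mathcal X$ and $m=1$.

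Write $\Delta_{ij}=\mu^\top(z^i-z^j)$. The gap of an action is
$$\Delta_i=\min_{j\notin J^*}\Delta_{ij}\quad(i\in J^*),\qquad \Delta_j=\min_{i\in J^*}\Delta_{ij}\quad(j\notin J^*).$$
Note that $|\Delta_{ij}|\le\Delta_i+\Delta_j$ for all $i,j$. Let $\Delta_{\min}=\min_i\Delta_i$ and $\Delta_{\max}=\max_{i,j}\Delta_{ij}$.

A *design* is an invertible matrix $M=\sum_x\nu_xxx^\top$, where $\nu$ is a probability vector on $\mathcal X$. With $\|y\|_Q^2=y^\top Qy$, define
$$\rho^*=\inf_M\ \max_{i\in J^*,\,j\notin J^*}\frac{\|z^i-z^j\|_{M^{-1}}^2}{\Delta_{ij}^2},\qquad T^*_\delta=2R^2\rho^*\log\frac1\delta .$$
For Gaussian linear bandits, $T^*_\delta$ is the optimal expected sample complexity to first order as $\delta\to0$ (Degenne et al., 2020; Jedra and Proutiere, 2020). The *overhead* of an algorithm on a fixed instance is the infimum of the numbers $\Gamma$ for which $\Pr[\tau\le\Gamma T^*_\delta]\to1$ as $\delta\to0$.

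Let $T_x(t)$ be the number of pulls of $x$ before round $t$. For a fixed $\lambda>0$, put
$$A(t)=\lambda I+\sum_xT_x(t)xx^\top,\qquad \hat\mu(t)=A(t)^{-1}\sum_{s<t}r(s)x(s),\qquad \|y\|_t=\|y\|_{A(t)^{-1}} .$$
The norm $\|y\|_t$ is nonincreasing in $t$, and $\|x\|_t^2\le1/T_x(t)$ for $x\in\mathcal X$. We also use the norm of Elfving (1952),
$$\|y\|_{\mathcal X}=\min\Big\{\sum_x|w_x|:\ \sum_xw_xx=y\Big\}.\tag{1}$$

The algorithms begin with a fixed list of $n_0$ pulls, after which $\|x\|_t\le1$ for all $x\in\mathcal X$. LinGapE ensures this by pulling each arm once. If $\lambda\ge L^2$, we may take $n_0=0$. Ties are broken arbitrarily throughout.

## 3 The Arm Selection Strategy

Suppose that in round $t>n_0$ we want to estimate $\mu^\top y$ for some $y=y(t)\ne0$, and put $v=A(t)^{-1}y$. By the Sherman–Morrison formula, the **greedy strategy** is
$$x(t)\in\operatorname*{argmax}_{x\in\mathcal X}\frac{(x^\top v)^2}{1+\|x\|_t^2}.\tag{2}$$
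The maximum is the gain $G_t=\|y\|_t^2-\|y\|_{t+1}^2>0$. For the standard basis and $\lambda=0$, the fraction becomes $y_s^2/(T_s(T_s+1))$, which is the criterion of CombGapE.

The **ratio strategy** takes a minimizer $w$ in (1). Among the arms with $w_x\neq0$, it pulls one that minimizes $T_x(t)/|w_x|$.

### 3.1 Limitation of Existing Analyses

Xu et al. (2018) and Nakamura and Sugiyama (2023) bound the number of pulls of each arm and add the bounds. With $K$ arms, this can cost a factor $K$. The usual alternative is the elliptical potential $\log\det A(t)$. That potential grows without bound, so the standard argument loses a factor that diverges as $\delta\to0$. We will use a bounded potential.

### 3.2 Confidence Bounds and the Greedy Strategy

The first proposition carries the comparison of Nakamura and Sugiyama over to correlated arms.

**Proposition 3.1.** *In every round of the greedy strategy, the following hold.*

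*(a) $(z^\top v)^2\le2G_t\|z\|_{\mathcal X}^2$ for all $z\in\mathbb R^d$. In particular, $\|y\|_t^4\le2G_t\|y\|^2_{\mathcal X}$.*

*(b) $v^\top Mv\le2G_t$ for every design $M$.*

*(c) $T_{x(t)}(t)\le2\|y\|_{\mathcal X}^2/\|y\|_t^2$.*

*The ratio strategy satisfies (c) without the factor $2$ (Xu et al., 2018).*

The next proposition is our main tool. It is deterministic, so the directions may be chosen by an adversary.

**Proposition 3.2.** *Apply the greedy strategy to any sequence of nonzero directions $y(t)$, and let $n>0$.*

*(a) For every design $M$, at most $2\pi dn$ rounds satisfy $\|y(t)\|^2_{M^{-1}}\le n\|y(t)\|_t^2$.*

*(b) For every subspace $V$ of dimension $k\geq 1$, at most $6kn(1+\log(1+k))$ rounds satisfy $y(t)\in V$ and $\|y(t)\|^2_{\mathcal X}\le n\|y(t)\|_t^2$.*

*(c) Let $\mathcal T$ be a set of rounds as in (b), with first element $t_0$. If $\|y(t)\|_{t_0}\le\chi\|y(t)\|_t$ for all $t\in\mathcal T$, then $|\mathcal T|\le2kn\chi^2$.*

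Part (a) counts the rounds in which the requested gap is known no better than it would be from $n$ samples of the design $M$. The bound depends neither on the number of arms nor on their conditioning. Both propositions are proved in Appendix A.

## 4 Greedy LinGapE and Theoretical Analysis

### 4.1 The Algorithm

Define
$$C_t=R\sqrt{2\log(1/\delta)+\log\det(A(t)/\lambda)}+\sqrt\lambda S .$$
Theorem 2 of Abbasi-Yadkori et al. (2011) implies that, for any adaptive sampling and with probability at least $1-\delta$,
$$|y^\top(\hat\mu(t)-\mu)|\le C_t\|y\|_t\qquad\text{for all }t\text{ and all }y\in\mathbb R^d.\tag{3}$$

Algorithm 1 is the greedy $m$-LinGapE of Réda et al. (2021), written for separate arm and action sets. For a linear bandit, it is the greedy LinGapE of Xu et al. (2018).

> **Algorithm 1.** Make the $n_0$ initial pulls. Then, for $t=n_0+1,n_0+2,\dots$:
>
> 1. Let $J(t)$ index the $m$ actions with the largest values of $\hat\mu(t)^\top z$.
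> 2. Let $(i(t),j(t))$ maximize $\hat\mu(t)^\top(z^j-z^i)+C_t\|z^j-z^i\|_t$ over $i\in J(t)$ and $j\notin J(t)$. Let $B(t)$ be the maximum.
> 3. If $B(t)\le0$, stop and output $J(t)$.
> 4. Pull the arm (2) for $y(t)=z^{j(t)}-z^{i(t)}$.

### 4.2 Accuracy and the Sample Complexity

Let $D=\max_{i,j}\|z^i-z^j\|_{\mathcal X}$, which is at most $2$ when $\mathcal Z=\mathcal X$. Define
$$V(g)=\operatorname{span}\{z^i-z^j:\ \Delta_i,\Delta_j\le g\},\qquad \Delta_{[r]}=\min\{g:\ \dim V(g)\ge r\},$$
where $\min\emptyset=\infty$. Thus $\Delta_{[r]}$ is at least the $(r+1)$-th smallest of $\Delta_1,\dots,\Delta_K$.

**Theorem 4.1.** *Let $\delta\in(0,1)$ and*
$$H=\min\Big\{32\pi d\rho^*,\ \ 128D^2\sum_{r=1}^d\frac{2+\log(1+r)}{\Delta_{[r]}^2}\Big\}.$$
*With probability at least $1-\delta$, Algorithm 1 outputs $J^*$ after at most*
$$2n_0+4H\Big(2R^2\log\frac1\delta+\lambda S^2+R^2d\log\Big(1+\frac{4R^2L^2H}{\lambda}\Big)\Big)$$
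*pulls.*

For small $\delta$, the first constant improves and the factor $\log(1+r)$ disappears.

**Theorem 4.2.** *On every instance, the overhead of Algorithm 1 is at most $2\pi d$. Moreover, there is a universal constant $c_0$ such that, with probability tending to one as $\delta\to0$,*
$$\tau\le c_0R^2D^2\sum_{r=1}^d\frac1{\Delta_{[r]}^2}\,\log\frac1\delta .$$

The proofs are in Appendices B and C.

### 4.3 Comparison with Existing Works

The bounds of Xu et al. (2018) and Réda et al. (2021) have one term for each arm. Ours have at most $d$ terms, and the factor $O(K)$ relative to $\rho^*$ becomes $O(d)$. Theorem 5.2 shows that no analysis of the ratio strategy can achieve this.

The second bound in Theorem 4.2 has the form obtained by Tao et al. (2018) with phased elimination, although Algorithm 1 never computes a design. The asymptotically optimal methods mentioned in Section 1 remain better in the worst case. The next section shows by how much.

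## 5 Hard Instances

Both constructions are linear bandits that do not depend on $\delta$. Their best arm is the zero vector, which can be viewed as a control with known reward.

### 5.1 An Instance for the Greedy Strategy

Let $d\ge16$ be a power of two. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix whose last column consists of ones. For $c\in(3/4,1)$ and a small $\Delta>0$, take
$$\mathcal X=\{0,e_1,\dots,e_{d-1},u_1,\dots,u_d\},\qquad u_k=ch_k,\qquad \mu=-(\Delta,\dots,\Delta,1/c).\tag{4}$$
The arms $u_k$ measure all coordinates at once, as in the weighing designs of Hotelling (1944). For a single coordinate, $e_s$ is slightly better. The greedy strategy therefore ends up measuring the coordinates separately.

**Theorem 5.1.** *For every $\epsilon>0$, there are $c$ and $\Delta$ such that, on the instance (4), Algorithm 1 satisfies*
$$\lim_{\delta\to0}\Pr\big[\tau\ge(1-\epsilon)(d-1)T^*_\delta\big]=1 .$$

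The proof is in Appendix D. The confidence width satisfies $C_t^2=(2+o(1))R^2\log(1/\delta)$ in the relevant rounds, so the loss comes from arm selection.

The theorem also applies to GLUCB, which assumes $\|x\|\le1$ and makes no initial pulls. Rescaling the arms, and rescaling $\mu$ inversely, only changes $\lambda$ and $S$. Without initial pulls, Proposition 3.1 holds with $1+L^2/\lambda$ in place of $2$, and Appendix D does not depend on the value of this constant. Hence the conjecture of Zaki et al. (2019) is false.

### 5.2 An Instance for the Ratio Strategy

Let $n\ge2$ and $0=\vartheta_1<\dots<\vartheta_n=\pi/3$. Put $f_0=(1,0,0)$ and, for $1\le j\le n$,
$$f_j=(0,\cos\vartheta_j,\sin\vartheta_j),\qquad b_j=\frac1{\cos\vartheta_j},\qquad \phi_j=\min_{v:\,v^\top f_j=1}\sum_{1\le i<j}(v^\top f_i)^2,$$
$$a_j=\sqrt{1+\frac{b_j^2}{1+\phi_j}},\qquad b_j'=(1-\Delta a_j)b_j,\qquad \bar y_j=\Delta^{2j}(f_0-b_j'f_j).$$
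The instance has $K=2n+2$ arms:
$$\mathcal X=\{0,f_0,\dots,f_n,\bar y_1,\dots,\bar y_n\},\qquad \mu=(-1,-1,0).\tag{5}$$
The scales $\Delta^{2j}$ make the algorithm examine the arms $\bar y_j$ one after another. For each of them, the linear program prescribes a new arm $f_j$, even if that direction is already well measured.

**Theorem 5.2.** *Replace step 4 of Algorithm 1 by the ratio strategy. The overhead is then at most $K$ on every linear bandit. On the instance (5) with sufficiently small $\Delta$,*
$$\lim_{\delta\to0}\Pr\big[\tau\ge KT^*_\delta/31\big]=1 .$$

The upper bound is that of Xu et al. (2018) up to a constant. The proof is in Appendix E. On the same instance, the greedy strategy has overhead at most $6\pi$ by Theorem 4.2.

## 6 Conclusion

Over instances of dimension at most $d$, the worst-case overhead of greedy LinGapE is $\Theta(d)$. With the ratio strategy it is $\Theta(K)$, already in dimension three. We have not determined the exact worst case between $d-1$ and $2\pi d$. Our upper bounds, like those of Xu et al., hold with high probability and do not bound $\mathbb E[\tau]$.

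## Appendix A: Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Since $\|x\|_t\le1$, the choice (2) gives $(x^\top v)^2\le2G_t$ for every $x\in\mathcal X$. Expanding $z$ as in (1) proves (a), where we note that $y^\top v=\|y\|_t^2$. Averaging with the weights of $M$ proves (b). By the Cauchy–Schwarz inequality,
$$T_{x(t)}(t)\,G_t\le T_{x(t)}(t)\,\|x(t)\|_t^2\,\|y\|_t^2\le\|y\|_t^2 .$$
Together with (a), this proves (c).

For the ratio strategy, let $s=T_{x(t)}(t)/|w_{x(t)}|$. Then $s|w_x|\le T_x(t)$ for all $x$, so
$$s\|y\|_t^4=s\Big(\sum_xw_xx^\top v\Big)^2\le\|y\|_{\mathcal X}\sum_xs|w_x|(x^\top v)^2\le\|y\|_{\mathcal X}\|y\|_t^2 .$$
The claim follows from $|w_{x(t)}|\le\|y\|_{\mathcal X}$. ∎

**Lemma A.1.** *Let $P\in\mathbb R^{d\times k}$ have rank $k$, and put $\Sigma_t=P^\top A(t)^{-1}P$. Let $q:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. The number of rounds in which $y(t)=Pp$ for some $p$ with $p^\top q(\Sigma_t)p\le G_t$ is at most $k\int_0^\infty ds/q(s)$.*

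*Proof.* The function $F(\sigma)=\int_0^\sigma ds/q(s)$ is concave, and $\Psi_t=\operatorname{tr}F(\Sigma_t)$ lies in $[0,kF(\infty)]$. In every round,
$$\Sigma_{t+1}=\Sigma_t-gg^\top,\qquad g=\frac{P^\top A(t)^{-1}x(t)}{\sqrt{1+\|x(t)\|_t^2}} .$$
Let $\xi_1,\dots,\xi_k$ be an orthonormal eigenbasis of $\Sigma_t$, with eigenvalues $\sigma_r$. Jensen's inequality and the tangent bound for $F$ give
$$\xi_r^\top F(\Sigma_{t+1})\xi_r\le F\big(\sigma_r-(\xi_r^\top g)^2\big)\le F(\sigma_r)-\frac{(\xi_r^\top g)^2}{q(\sigma_r)} .$$
Summing over $r$ yields $\Psi_t-\Psi_{t+1}\ge g^\top q(\Sigma_t)^{-1}g\ge0$.

If $y(t)=Pp$, then
$$G_t=(g^\top p)^2\le\big(g^\top q(\Sigma_t)^{-1}g\big)\big(p^\top q(\Sigma_t)p\big).$$
Hence $\Psi_t$ decreases by at least $1$ in each counted round. ∎

*Proof of Proposition 3.2.* If $y=Pp$, then $p^\top\Sigma_tp=\|y\|_t^2$ and $\Sigma_tp=P^\top v$.

(a) Take $P=(nM)^{1/2}$. In a counted round, $\|p\|^2\le p^\top\Sigma_tp$, and so $\|p\|\le\|\Sigma_tp\|$. Proposition 3.1(b) gives $\|\Sigma_tp\|^2=n\,v^\top Mv\le2nG_t$. Therefore Lemma A.1 applies with $q(s)=(1+s^2)/(4n)$, for which the integral equals $2\pi n$.

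(b) John's theorem (John, 1948) states that every norm on a $k$-dimensional space is within a factor $\sqrt k$ of a Euclidean norm. Thus there is a matrix $P$ with range $V$ such that
$$n\|p\|^2\le\|Pp\|_{\mathcal X}^2\le kn\|p\|^2\qquad\text{for all }p .$$
In a counted round, Proposition 3.1(a) gives
$$\|p\|^2\le p^\top\Sigma_tp\le2nG_t,\qquad \|\Sigma_tp\|^2=\max_{\|p'\|=1}(v^\top Pp')^2\le2knG_t .$$
Therefore Lemma A.1 applies with $q(s)=(1+s+s^2/k)/(6n)$. Splitting the integral at $s=k$ bounds it by $6n(\log(1+k)+1)$.

(c) Choose $P$ with range $V$ and $\Sigma_{t_0}=I$, so that $\|p\|=\|y\|_{t_0}$. From round $t_0$ on, $\operatorname{tr}\Sigma_t$ is nonincreasing and lies in $[0,k]$. In a round of $\mathcal T$, it decreases by
$$\|g\|^2\ge\frac{G_t}{\|p\|^2}\ge\frac{\|y\|_t^2}{2n\|y\|_{t_0}^2}\ge\frac1{2n\chi^2}.\qquad∎$$

## Appendix B: Proof of Theorem 4.1

Call round $t$ *active* if $n_0<t<\tau$, and put $\beta(t)=C_t\|y(t)\|_t$. The definition of $J(t)$ gives $0<B(t)\le\beta(t)$ in every active round. The next lemma is a version of a standard one (Gabillon et al., 2012; Réda et al., 2021).

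**Lemma B.1.** *If the inequality in (3) holds in an active round $t$, then $\max\{\Delta_{i(t)},\Delta_{j(t)}\}\le2\beta(t)$.*

*Proof.* We omit $t$. By (3), $\Delta_{lk}\le B$ for all $k\in J$ and $l\notin J$, and $\Delta_{ij}\le2\beta-B$.

If $i\notin J^*$, there is an $l\in J^*\setminus J$, and $\Delta_i\le\Delta_{li}\le B$. Likewise, $j\in J^*$ implies $\Delta_j\le B$.

Suppose that $i\in J^*$. If $j\notin J^*$, then $\Delta_i\le\Delta_{ij}\le2\beta$. If $j\in J^*$, then $\Delta_i=\Delta_{ij}+\Delta_j\le2\beta$. The bound on $\Delta_j$ for $j\notin J^*$ is symmetric. ∎

*Proof of Theorem 4.1.* Assume (3). At stopping, $\Delta_{ji}\le0$ for all $i\in J(\tau)$ and $j\notin J(\tau)$. Hence the output is $J^*$.

Fix $\rho>\rho^*$ and a design $M$ such that $\|z^i-z^j\|_{M^{-1}}\le\sqrt\rho\,\Delta_{ij}$ for $i\in J^*$ and $j\notin J^*$. Then
$$\|z^i-z^j\|_{M^{-1}}\le\sqrt\rho\,(\Delta_i+\Delta_j)\qquad\text{for all }i,j.\tag{6}$$
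For two indices in $J^*$, this follows from the triangle inequality through the $(m+1)$-th best action. For two indices outside $J^*$, use the $m$-th best action.

Suppose that round $N$ is active. For $t\le N$, the inequality of arithmetic and geometric means gives
$$C_t\le\bar C:=R\sqrt{2\log(1/\delta)+d\log(1+NL^2/(\lambda d))}+\sqrt\lambda S .\tag{7}$$
By Lemma B.1 and (6), every active round $t\le N$ satisfies $\|y(t)\|_{M^{-1}}^2\le16\rho\bar C^2\|y(t)\|_t^2$. Applying Proposition 3.2(a) and letting $\rho\downarrow\rho^*$, we obtain $N-n_0\le32\pi d\rho^*\bar C^2$.

Next, fix $g\in\{2^\ell:\ell\in\mathbb Z\}$. Consider the active rounds $t\le N$ with $\max\{\Delta_{i(t)},\Delta_{j(t)}\}\in(g/2,g]$. They satisfy $y(t)\in V(g)$ and $\|y(t)\|_t\ge g/(4\bar C)$. With $k=\dim V(g)$, Proposition 3.2(b) bounds their number by
$$\frac{96D^2\bar C^2}{g^2}\,k\,(1+\log(1+k))\le\frac{96D^2\bar C^2}{g^2}\sum_{r:\,\Delta_{[r]}\le g}(2+\log(1+r)).$$
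Here we used $\sum_{r=1}^k\log(1+r)\ge k\log(1+k)-k$. We sum over $g$, using $\sum_{g\ge\Delta_{[r]}}g^{-2}\le\frac43\Delta_{[r]}^{-2}$. Together with the first bound, this gives $N\le n_0+H\bar C^2$.

Finally, apply $(u+v)^2\le2u^2+2v^2$ to $\bar C^2$, and use
$$a\log(1+bN)\le a\log(1+2ab)+N/2$$
with $a=2R^2Hd$ and $b=L^2/(\lambda d)$. Solving for $N$ gives the stated bound for every active round $N$. In particular, the algorithm stops. ∎

## Appendix C: Proof of Theorem 4.2

Put $C=R\sqrt{2\log(1/\delta)}$ and $t_\delta=\lceil\log^2(1/\delta)\rceil$, so that $T^*_\delta=\rho^*C^2$. By (7), $C\le C_t\le(1+o(1))C$ for $t\le t_\delta$.

Apply (3) with $1/\log(1/\delta)$ in place of $\delta$. This gives an event $\mathcal G$, whose probability tends to one, on which
$$|y^\top(\hat\mu(t)-\mu)|\le\eta C\|y\|_t\quad\text{for all }t\le t_\delta\text{ and all }y,\qquad\text{where }\eta=O(\sqrt{\log C}/C).\tag{8}$$
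We work on $\mathcal G$, take $\delta$ small, and consider the active rounds $t\le t_\delta$.

**The overhead.** Let $\rho$ and $M$ be as in Appendix B. We claim that
$$\|y(t)\|_{M^{-1}}\le(1+\eta)\sqrt\rho\,C_t\|y(t)\|_t .\tag{9}$$
If $J(t)=J^*$, then $B(t)>0$ and (8) give $\Delta_{i(t)j(t)}\le(1+\eta)\beta(t)$, which implies (9).

Otherwise, take $l\in J^*\setminus J(t)$ and $k\in J(t)\setminus J^*$. The estimate of $\Delta_{lk}$ is nonpositive, so $\Delta_{\min}\le\eta C_t\|z^l-z^k\|_t$. Hence
$$\beta(t)\ge B(t)\ge(1-\eta)C_t\|z^l-z^k\|_t\ge\frac{1-\eta}{\eta}\Delta_{\min}\ge2\Delta_{\max},$$
and (9) follows from (6).

Proposition 3.2(a) now gives $\min\{\tau-1,t_\delta\}\le n_0+(1+o(1))2\pi d\rho C^2$. The right side is eventually smaller than $t_\delta$. Since $\rho>\rho^*$ is arbitrary, the overhead is at most $2\pi d$.

**The gap-dependent bound.** We may assume that $\tau\le t_\delta$, $\eta\le1/2$, and $C_t\le2C$. For $g\in\{2^\ell:\ell\in\mathbb Z\}$, let $\mathcal T$ be the set of active rounds with $\beta(t)\in(g/4,g/2]$. Suppose that it is nonempty, with first element $t_0$. By Lemma B.1, both selected actions have gap at most $g$ in every round of $\mathcal T$.

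Let $k\in J(t_0)$ and $l\notin J(t_0)$ have gaps at most $g$. By (8),
$$\tfrac12C\|z^k-z^l\|_{t_0}\le B(t_0)+\Delta_{kl}\le5g/2 .$$
Two such actions on the same side of $J(t_0)$ can be joined through $i(t_0)$ or $j(t_0)$. Therefore $\|y(t)\|_{t_0}\le10g/C$ for all $t\in\mathcal T$, whereas $\|y(t)\|_t\ge g/(8C)$.

Proposition 3.2(c), with $\chi=80$ and $n=64D^2C^2/g^2$, gives $|\mathcal T|=O(D^2C^2\dim V(g)/g^2)$ with a universal constant. Summing over $g$ as in Appendix B completes the proof. ∎

## Appendix D: Proof of Theorem 5.1

In this appendix and the next, we keep $C$, $t_\delta$, and $\mathcal G$ from Appendix C. Both lower bounds hold for small $\delta$ if $\tau>t_\delta$, so we work on $\mathcal G\cap\{\tau\le t_\delta\}$.

All error terms below have deterministic bounds that are uniform over rounds and sample paths. We write $o_\delta(1)$ if the bound vanishes as $\delta\to0$ for each fixed $\Delta$. We write $o(1)$ if it vanishes under $\lim_{\Delta\to0}\limsup_{\delta\to0}$. Statements are made for sufficiently small $\Delta$, and then for sufficiently small $\delta$.

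We call $z^{j(t)}$ the *challenger*, and $U_t(x)=\hat\mu(t)^\top x+C_t\|x\|_t$ the *index* of $x$.

**Lemma D.1.** *Consider either strategy on a linear bandit whose best arm is $0$. There is a round $t_0\in(n_0,\tau]$ with $t_0=o_\delta(1)C^2$ such that, for all $t\in[t_0,\tau]$ and all arms $x\ne0$,*
$$z^{i(t)}=0,\qquad\|x\|_t=o_\delta(1),\qquad U_t(x)=C_t\|x\|_t-\Delta_x+o_\delta(1),$$
*where $\Delta_x=-\mu^\top x$. In these rounds, the challenger maximizes the index over nonzero arms, and the algorithm stops exactly when no index is positive.*

*Proof.* Let $t_0>n_0$ be the first round with $B(t)\le C_tC^{-1/2}$. Earlier active rounds have $\|y(t)\|_t>C^{-1/2}$ and $\|y(t)\|_{\mathcal X}\le2$. By Proposition 3.1(c), they pull only arms with at most $8C$ previous pulls. Hence $t_0=O(C)$.

At $t=t_0$, (8) gives $(1-\eta)C_t\|x-z^{i(t)}\|_t\le B(t)+\Delta_{\max}$ for every $x\ne z^{i(t)}$. Since $0$ is an arm, the triangle inequality yields $\|x\|_{t_0}=O(C^{-1/2})$ for all arms. This bound persists in later rounds. By (8), every estimated reward then has error $O(\sqrt{\log C/C})$, and the claims follow. ∎

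*Proof of Theorem 5.1.* Fix $c\in(3/4,1)$ with $c^2>1-\epsilon$, and put $\gamma=c\sqrt d>3$. Call the arms $e_s$ *short* and the arms $u_k$ *long*, and denote their numbers of pulls by $T_s$ and $N_k$. Short arms have gap $\Delta$. Long arms have gaps in $[1-d\Delta,1+d\Delta]$.

The long arms are orthogonal and have length $\gamma$, so $\sum_ku_ku_k^\top=\gamma^2I$. The uniform design on them is $c^2I$, which gives
$$\rho^*\le1/(c\Delta)^2 .\tag{10}$$

For $t_0\le t<\tau$, the direction $y=y(t)$ is the challenger itself. Comparing the pulled arm with the arm $y$ in (2) gives
$$\frac{\|y\|_t^4}{1+\|y\|_t^2}\le G_t\le\frac{\|x(t)\|_t^2\|y\|_t^2}{1+\|x(t)\|_t^2},\qquad\text{and hence}\qquad\|x(t)\|_t\ge\|y\|_t .\tag{11}$$

**Step 1: the long arms are first sampled almost uniformly.** Let $\omega_t=\max_x\|x\|_t$. Averaging over the long arms and comparing arithmetic and geometric means, we get
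$$\omega_t^2\ge c^2\operatorname{tr}A(t)^{-1}\ge\gamma^2(\det A(t))^{-1/d}\ge\frac{\gamma^2}{\lambda+c^2t}.\tag{12}$$
Call a round $t\in[t_0,\tau]$ *wide* if $t<\tau$ and $\|y(t)\|_t\ge(1-\sqrt\Delta)\omega_t$. Each of the following conditions makes a round wide.

- We have $t<\tau$ and the challenger is long. Its index is positive and maximal, so $C_t\|y\|_t\ge1/2$ and $C_t\omega_t\le C_t\|y\|_t+2d\Delta+o_\delta(1)$.
- We have $C\omega_t\ge2/\sqrt\Delta$. Then some index is positive, and $C_t\|y\|_t\ge C_t\omega_t-2$.

Let $t_1\ge t_0$ be the first round that is not wide. The second condition and (12) give $\lambda+c^2t_1>\gamma^2\Delta C^2/4$. Thus $t_0/t_1=o_\delta(1)$.

Each pull multiplies $\det A(t)$ by $1+\|x(t)\|_t^2$. By (11), (12), and Lemma D.1, each wide round increases $(\det A(t))^{1/d}$ by at least $(1-o(1))c^2$. The geometric mean of the eigenvalues of $A(t_1)$ is therefore at least $(1-o(1))c^2t_1$. Their arithmetic mean is at most
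$$\lambda+c^2t_1-(c^2-1/d)\sum_sT_s(t_1).$$
It follows that $\sum_sT_s(t_1)=o(1)t_1$. Moreover, the eigenvalues $\sigma_r$ of $A(t_1)/(c^2t_1)$ satisfy $\sum_r(\sigma_r-1-\log\sigma_r)=o(1)$, so each is $1+o(1)$. With $N=t_1/d$, we obtain at round $t=t_1$, and hence also at $t=t_1-1$,
$$N_k=(1+o(1))N,\qquad\|u_k\|_t=\frac{1+o(1)}{\sqrt N},\qquad\|e_s\|_t=\frac{1+o(1)}{\gamma\sqrt N}.$$

Put $\kappa=C/\sqrt N$. Round $t_1-1$ is wide, so its challenger is long and has positive index. At round $t_1$, either the algorithm stops or the challenger is short. In both cases, every long index is at most $(1+o(1))\kappa/\gamma+o(1)$. These two facts give
$$\kappa\ge1-o(1),\qquad\kappa(1-1/\gamma)\le1+o(1).\tag{13}$$

**Step 2: a short challenger does not cause a long pull.** Fix $\alpha\in(0,1)$, depending only on $c$ and $d$, such that $\alpha'=\alpha/(1-\alpha)$ satisfies $c+\gamma\alpha'<1-\alpha'$. Consider an active round $t\ge t_1$ with challenger $e_s$ in which $N_k\le(1+\alpha)N$ for all $k$. Step 1 also gives $N_k\ge(1-\alpha)N$.

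Let $E=\sum_k(N_k-N)u_ku_k^\top$. Then $A(t)-E$ is diagonal and positive definite. Also, $\|E\|\le\alpha\gamma^2N$ and $A(t)\succeq(1-\alpha)\gamma^2NI$. Hence $A(t)^{-1}e_s$ is a positive multiple of
$$v'=e_s-A(t)^{-1}Ee_s,\qquad\text{where }\|v'-e_s\|\le\alpha' .$$
We get $|u_k^\top v'|\le c+\gamma\alpha'<1-\alpha'\le e_s^\top v'$. All denominators in (2) are $1+o(1)$, so no long arm is pulled in this round.

**Step 3: no count $N_k$ ever exceeds $(1+\alpha)N$.** Suppose that round $t\ge t_1$ is the first whose pull takes some $N_k$ above this level. By Step 2, the challenger is a long arm $u_l$. Put $w=\sqrt N\|u_l\|_t$ and $\zeta=1-(1+\alpha)^{-1/2}>0$. By (11), $w\le\sqrt{N/N_k}$, so
$$1-w\ge\zeta-o(1).\tag{14}$$

Let $e_s$ be the least pulled short arm, and put $b=(1+T_s/(\gamma^2N))^{-1/2}\in(0,1]$. Then
$$A(t)\succeq(1-o(1))\gamma^2N\operatorname{diag}(b^{-2},\dots,b^{-2},1).$$
Consequently,
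$$w\le\sqrt{\frac{1+(d-1)b^2}{d}}+o(1)\le\frac{1+b}2+o(1).\tag{15}$$
The last inequality holds because the square root is convex in $b$, is at most $1/2$ at $b=0$, and equals $1$ at $b=1$.

On the other hand, $A(t)_{ss}\le(1+\alpha+o(1))\gamma^2N/b^2$ and $\|e_s\|_t^2\ge1/A(t)_{ss}$. With (14) and (15), this gives
$$\gamma\sqrt N\|e_s\|_t\ge(1-\zeta)b-o(1)\ge1-\zeta-(1-b)-o(1)\ge1-3(1-w)-o(1).$$
By (13) and (14),
$$\begin{aligned}
U_t(e_s)-U_t(u_l)&\ge\frac\kappa\gamma\big(1-3(1-w)\big)-\kappa w+1-o(1)\\
&=1-\kappa\Big(1-\frac1\gamma\Big)+\kappa(1-w)\Big(1-\frac3\gamma\Big)-o(1)\\
&\ge\zeta\Big(1-\frac3\gamma\Big)-o(1)>0 .
\end{aligned}$$
This contradicts the choice of $u_l$ as the challenger.

**Step 4: counting the short pulls.** At stopping, $C\|e_s\|_\tau\le\Delta+o_\delta(1)$ for every $s<d$. Hence
$$\lambda+T_s+c^2\sum_kN_k=A(\tau)_{ss}\ge(1-o(1))\frac{C^2}{\Delta^2}.$$
Step 3 and (13) give $\sum_kN_k\le(1+\alpha+o(1))dC^2$, which is $o(1)C^2/\Delta^2$. Thus each short arm is pulled at least $(1-o(1))C^2/\Delta^2$ times. By (10), $\tau\ge(c^2-o(1))(d-1)T^*_\delta$. Fixing a sufficiently small $\Delta$ proves the theorem. ∎

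## Appendix E: Proof of Theorem 5.2

**Upper bound.** For any design, $y=\sum_x\nu_x(x^\top M^{-1}y)x$. The Cauchy–Schwarz inequality then gives $\|y\|_{\mathcal X}\le\|y\|_{M^{-1}}$. Inequality (9) does not depend on the strategy. Combined with the last assertion of Proposition 3.1, it shows that on $\mathcal G$ each arm is pulled at most $(1+o(1))\rho C^2$ times up to round $t_\delta$. As in Appendix C, the overhead is at most $K$.

**The instance.** In (5), the arms $f_i$ have gaps in $[1/2,1]$, and $\bar y_j$ has gap $\Delta^{2j+1}a_j$ with $a_j\ge1$.

Let $M$ be the uniform design on $f_0,f_1,f_n$. For $j\ge1$, we can write $f_j=sf_1+s'f_n$ with $s,s'\ge0$ and $s^2+ss'+s'^2=1$. Hence $\|f_i\|^2_{M^{-1}}\le3$ for $0\le i\le n$. Since $M$ is block diagonal and $0<b_j'\le2$, we have $\|f_0-b_j'f_j\|_{M^{-1}}^2\le15$. With $T=C^2/\Delta^2$, it follows that $T^*_\delta\le15T$.

It therefore suffices to prove $\tau\ge(n+1-o(1))T$. We may assume that $\tau\le(n+1)T$.

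**Step 1: the behavior of the ratio strategy.** Let $T_i$ be the number of pulls of $f_i$, and put $\tilde T_i=T_i/T$. The arms $0$ and $\bar y_j$ have $\|\cdot\|_{\mathcal X}<1$. They occur in no minimizer of (1), so they are not pulled after initialization.

The linear functional $x\mapsto f_i^\top x$ equals $1$ at $f_i$ and has absolute value below $1$ at every other arm. For $j\ge1$, the functional $x\mapsto(f_0-f_j)^\top x$ equals $1$ at $f_0$ and $-1$ at $f_j$, and has absolute value below $1$ elsewhere. Thus the unique minimizer of (1) uses only $f_i$ for the vector $f_i$, and only $f_0$ and $f_j$ for the vector $\bar y_j$.

From the round $t_0$ of Lemma D.1 on, the strategy therefore acts as follows. If the challenger is $f_i$, it pulls $f_i$. If the challenger is $\bar y_j$, it pulls $f_j$ when $T_j<b_j'T_0$, pulls $f_0$ when $T_j>b_j'T_0$, and pulls one of the two in a tie.

Let $\bar A(t)=\lambda I+\sum_iT_if_if_i^\top$. Since $\bar y_j\bar y_j^\top\preceq\|\bar y_j\|_t^2A(t)$, Lemma D.1 gives $(1-o_\delta(1))A(t)\preceq\bar A(t)\preceq A(t)$ for $t\ge t_0$. Define
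$$Q_i=\frac1{f_i^\top\bar A(t)^{-1}f_i}=\min_{v:\,v^\top f_i=1}v^\top\bar A(t)v,\qquad w_j=\sqrt{\frac T{Q_0}+\frac{b_j'^2\,T}{Q_j}} .$$
Each $w_j$ is nonincreasing in $t$, and a pull of $f_i$ increases $Q_i$ by exactly $1$. Since $\bar A(t)$ is block diagonal,
$$U_t(\bar y_j)=\Delta^{2j+1}\big((1+o_\delta(1))w_j-a_j\big)+o_\delta(1).\tag{16}$$
For $1\le j\le n$, let $t_j\ge t_0$ be the first round in which $w_i\le a_i+8\Delta$ for all $1\le i\le j$. By (16) and the stopping condition, $t_0\le t_1\le\dots\le t_n\le\tau$.

**Step 2: the challenger is $\bar y_j$ in all but $o(1)T$ rounds of $[t_{j-1},t_j)$.** There are three other cases.

- *The challenger is $f_i$.* Its index is positive, so $T_i\le5C^2$, and $f_i$ is pulled. There are at most $(n+1)(5C^2+1)=o(1)T$ such rounds.
- *The challenger is $\bar y_l$ with $l>j$.* Put $W=C_t\max_i\|f_i\|_t$. Maximality of the index gives $W-1-o_\delta(1)\le U_t(\bar y_l)\le3\Delta^{2l}W+o_\delta(1)$, so $W\le2$. Every index is then at most $7\Delta^{2l}$. By (16), $w_i\le a_i+8\Delta$ for all $1\le i<l$, which contradicts $t<t_j$.
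- *The challenger is $\bar y_l$ with $l<j$.* Then $a_l-o(1)\le w_l\le a_l+8\Delta$. The pull increases $Q_0$ or $Q_l$ by $1$, and both are at most $\lambda+(n+1)T$. Hence $w_l^2$ decreases by at least $c_n/T$, where $c_n>0$ depends only on $n$. Since $w_l$ never increases, there are $o(1)T$ such rounds.

**Step 3: the counts.** We prove by induction on $j\ge1$ that, at round $t_j$,
$$\tilde T_i=1+o(1)\quad(0\le i\le j),\qquad\tilde T_i=o(1)\quad(i>j).\tag{17}$$

Let $j=1$. Throughout $[t_0,t_1]$, Step 2 gives $\tilde T_i=o(1)$ for $i\ge2$. A round with challenger $\bar y_1$ moves $T_1-b_1'T_0$ toward zero, overshooting by at most $1$. Each of the other $o(1)T$ rounds changes it by at most $1$. Since $b_1'=1-o(1)$, we get $\tilde T_1=\tilde T_0+o(1)$.

Both $Q_0/T$ and $Q_1/T$ therefore equal $\tilde T_0+o(1)$. Thus $w_1$ first falls to the level $a_1+8\Delta=\sqrt2+o(1)$ when $\tilde T_0=1+o(1)$. This proves (17) for $j=1$.

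Let $j\ge2$, and fix $b\in(1,b_j)$. Consider the rounds of $[t_{j-1},t_j]$ for as long as $\tilde T_j\le b$. Since $\tilde T_0\ge1-o(1)$, we have $T_j<b_j'T_0$. The challenger $\bar y_j$ therefore always causes a pull of $f_j$. By Step 2, every other $\tilde T_i$ changes by $o(1)$. Hence
$$Q_0/T=1+o(1),\qquad Q_j/T=\tilde T_j+\phi_j+o(1).$$
For the lower bound on $Q_j$, keep only the terms of $f_1,\dots,f_j$ in its variational formula. For the upper bound, insert a fixed minimizer from the definition of $\phi_j$, chosen orthogonal to $f_0$.

Since $a_j^2=1+b_j^2/(1+\phi_j)$, the quantity $w_j$ first falls to the level $a_j+8\Delta$ when $\tilde T_j=1+o(1)<b$. That round is $t_j$, so (17) holds for $j$.

Taking $j=n$ gives $\tau\ge(n+1-o(1))T\ge(K/30-o(1))T^*_\delta$. Fixing a sufficiently small $\Delta$ completes the proof. ∎
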